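# Thresholds for spurious critical points on a correct support in low-rank and mix-sparse matrix decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The alternating proximal gradient algorithm (APGP) for the Schatten-$p$ plus $\ell_0$ plus $\ell_{2,0}$ decomposition model is known to converge to a critical point. We study when a critical point whose sparse part covers all corrupted entries must be the true decomposition. Let $\alpha<1$ bound the total leverage of the flagged rows in each column, and let $\beta$ bound that of the flagged columns. For the exact-fit model we obtain three worst-case thresholds, independent of size, rank and conditioning. First, for every $\beta<1$ and sufficiently small $\alpha$, no such critical point is spurious, for any $p\in(0,1)$. For $\beta=1$, spurious strict local minimizers exist for every $\alpha$ and $p$. Second, for $\beta\le 3/4$, spurious points are absent for all $p\in(0,1)$ if and only if $\alpha+\beta\le1$. Third, for all sufficiently small $p$, they are absent below the staircase $\beta=1-(2\lceil1/\alpha\rceil-1)^{-2}$ and present above it. In the favourable regions we bound the error of those APGP limit points that satisfy the support condition. Our examples trap APGP when the fidelity parameter is large.

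**Keywords:** Low-rank and mix-sparse decomposition; Schatten-$p$ quasi-norm; spurious local minimizer; leverage score; alternating proximal gradient algorithm

**Mathematics Subject Classification:** 90C26, 15A83, 15A45

## 1. Introduction

This paper concerns the critical points of the decomposition model

$$\min_{L,S}\ \mathcal M(L,S):=\frac{\varrho}{2}\|D-L-S\|_F^2+\mathcal F(L)+\mathcal H(S),\tag{1.1}$$

where $D\in\mathbb R^{m\times n}$, the parameters $\varrho,\lambda_1,\lambda_2,\lambda_3$ are positive, $0<p<1$, and

$$\mathcal F(L)=\lambda_1\|L\|_p^p=\lambda_1\sum_i\sigma_i(L)^p,\qquad \mathcal H(S)=\lambda_2\|S\|_0+\lambda_3\|S\|_{2,0}.$$

The two terms of $\mathcal H$ count nonzero entries and nonzero columns. Letting $\varrho\to\infty$ gives the exact-fit model

$$\min_{L,S}\ \mathcal F(L)+\mathcal H(S)\quad\text{s.t.}\quad L+S=D.\tag{1.2}$$

Zhang, Wang and Wang [1] introduced (1.1), building on the mixed penalty of [2]. Using the framework of [3], they proved that their alternating proximal gradient algorithm (APGP) converges to a critical point. Their experiments show more: the limit is close to the matrices $L^\natural,S^\natural$ from which $D=L^\natural+S^\natural$ was built. We ask how far the conclusion "a critical point" can be improved to "the true decomposition".

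Some hypothesis on the support is needed, because $(D,0)$ is always a local minimizer of (1.2). We therefore consider critical points whose sparse part flags every corrupted entry, and possibly others. The problem on such a support is still nonconvex and non-Lipschitz, and it has no rank constraint.

For convex penalties, critical points are global minimizers, and recovery is well understood for entrywise corruptions [4,5] and for column corruptions [6]. Loh and Wainwright [7] controlled all stationary points for Lipschitz, weakly convex penalties. That class excludes $\ell_p$ with $p<1$. Indeed, in linearly constrained vector $\ell_p$ minimization, every basic feasible solution is a local minimizer [8].

For the Schatten-$p$ quasi-norm, the recovery theorems of [9,10] concern global minimizers. Kümmerle and Sigl [11] proved fast local convergence of a reweighted method, and Shen et al. [12] proved convergence of a proximal method to stationary points. Liu et al. [13] gave deterministic conditions under which the true matrix is among the critical points of factorized completion models.

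Landscape results are available for factorized models with a prescribed rank. Ge, Jin and Zheng [14] excluded spurious local minima in robust PCA. McRae and Zhang [15] obtained sharp conditions for factorized nuclear norm regularization. Gong, Lai and Ma [16] determined the local geometry of an $\ell_1$ model at the true factors. We know of no earlier condition on a corruption pattern that excludes spurious Schatten-$p$ critical points of all ranks.

We measure a support by two numbers. The total leverage of the flagged rows in any one column is at most $\alpha$, and the total leverage of the flagged columns is at most $\beta$. If $L^\natural$ has rank $r$ and incoherence $\mu_0$, then $g$ columns with $s$ entries each allow $\alpha=\mu_0rs/m$ and $\beta=\mu_0rg/n$. Our contributions are the following. The first three concern critical points of (1.2) that cover the corrupted entries, in the worst case over instances with given $\alpha\in(0,1)$ and $\beta$.

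1. **Group sparsity is what removes spurious points.** For every $\beta<1$, a sufficiently small $\alpha$ excludes them for all $p\in(0,1)$. For $\beta=1$, a spurious strict local minimizer exists for every $p$, even when $L^\natural$ is an all-ones matrix with one corrupted entry in each row and column (Theorems 3.7 and 4.2(i)).

2. **The threshold for all exponents.** For $\beta\le3/4$, spurious points are absent for every $p\in(0,1)$ exactly when $\alpha+\beta\le1$. The line $\alpha+\beta=1$ is also the recovery threshold of the nuclear norm, and each fixed $p<1$ goes strictly beyond it. For $p\le0.3$, which includes the value selected in [1], one may take $\alpha=\beta=3/4$ (Theorems 3.5 and 4.2(ii)).

3. **The threshold for small exponents.** As $p\to0$, the threshold is the staircase $\beta=1-(2\lceil1/\alpha\rceil-1)^{-2}$, whose steps have heights $8/9,\ 24/25,\ 48/49,\dots$ (Theorems 3.6 and 4.2(iii)).

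4. **Consequences for APGP.** Let the step sizes be fixed multiples of $1/\varrho$. In the favourable regions, every limit point satisfying the support condition has error $O(g^{1/p}(\lambda_1/\varrho)^{1/(2-p)})$. In our examples, APGP can keep the correct support and stay a fixed distance from $L^\natural$ for all large $\varrho$ (Theorems 3.9 and 4.3).

Section 2 fixes notation and computes a radial derivative. Section 3 bounds this derivative from below and derives the recovery statements. Section 4 constructs the matching examples, and Section 5 concludes.

## 2. Notations and preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $|M|=(M^\top M)^{1/2}$. An *isometry* is a matrix with orthonormal columns, and $\mathbf 1$ is an all-ones vector. The space of matrices supported in $\Omega$ is $\mathbb R^\Omega$. The orthogonal projections onto the column space and the row space of $L^\natural$ are $P$ and $Q$, and $P^\perp=I-P$. For $\beta\in(0,1)$ we put

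$$\omega=(1-\beta)^{-1/2},\qquad d=\frac{\omega-1}{2},\qquad \nu=\Big(2-\frac2\omega\Big)^{1/2}.$$

We use three standard facts [17]:

- The functions $\sqrt t$ and $t/(t+c)$, $c>0$, are operator monotone on $[0,\infty)$.
- The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks.
- $\|A+B\|_p^p\le\|A\|_p^p+\|B\|_p^p$.

Let $\partial$ denote the limiting subdifferential [18]. A pair $(L,S)$ is *critical* for (1.1) if $\varrho(D-L-S)\in\partial\mathcal F(L)\cap\partial\mathcal H(S)$. It is critical for (1.2) if $L+S=D$ and $\partial\mathcal F(L)\cap\partial\mathcal H(S)\neq\emptyset$.

**Definition 2.1.** For a set of entries $\Omega$, let $\Omega_j=\{i:(i,j)\in\Omega\}$ and $J=\{j:\Omega_j\ne\emptyset\}$. We call $\Omega$ *$(\alpha,\beta)$-sparse* for $L^\natural$ if

$$\sum_{i\in\Omega_j}P_{ii}\le\alpha\quad\text{for all }j,\qquad\sum_{j\in J}Q_{jj}\le\beta .$$

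**Lemma 2.2.** (i) *For any $M\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{n\times n}$, the function $t\mapsto\|M(I+tC)\|_p^p$ has derivative $p\operatorname{tr}(|M|^pC)$ at $0$.*

(ii) *Every $G\in\partial\mathcal F(M)$ satisfies $G^\top M=\lambda_1p|M|^p$.*

(iii) *Every element of $\partial\mathcal H(S)$ vanishes on $\operatorname{supp}S$.*

*Proof.* (i) We may assume $M\ne0$. Write $M=OY$, where $O$ is an isometry and $Y$ has full row rank. The function equals $\operatorname{tr}\big(Y(I+tC)(I+tC)^\top Y^\top\big)^{p/2}$, which is smooth near $0$. Differentiate and use $Y^\top(YY^\top)^{p/2-1}Y=|M|^p$.

(ii) For a regular subgradient $G$, part (i) applied to $\pm C$ gives $\langle G,MC\rangle=\lambda_1p\operatorname{tr}(|M|^pC)$ for all $C$. This is the stated identity, and it passes to limits.

(iii) Small changes of a nonzero entry do not change $\mathcal H$. Hence regular subgradients at $S'$ vanish on $\operatorname{supp}S'$, which contains $\operatorname{supp}S$ when $S'$ is near $S$. □

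We call a pair $(E,Z)$ of $n\times q$ matrices *$\beta$-admissible* if

$$E^\top E=E^\top Z=I,\qquad \operatorname{tr}\big(I-(Z^\top Z)^{-1}\big)\le\beta .$$

Since $Z^\top Z=I+(Z-E)^\top(Z-E)$, the singular values of $Z$ then lie in $[1,\omega]$. By eigenvalue interlacing, $(EO,ZO)$ is again $\beta$-admissible for every isometry $O$.

The next lemma shows the role of group sparsity: the error is the image of the candidate matrix under an oblique projection.

**Lemma 2.3.** *Let $\Omega\ne\emptyset$ be $(\alpha,\beta)$-sparse with $\beta<1$, let $X\in\mathbb R^\Omega$, and let $g=|J|$. Let $E\in\mathbb R^{n\times g}$ consist of the coordinate vectors indexed by $J$. Put*

$$M=L^\natural+X,\quad K=|M|,\quad A=XE,\quad B=A^\top P^\perp A,\quad Z=(I-Q)E(I-E^\top QE)^{-1}.$$

*Then $(E,Z)$ is $\beta$-admissible, $MZ=A$, $X=MZE^\top$ and $K^2\succeq EBE^\top$. Moreover,*

$$\frac1p\,\frac{\mathrm d}{\mathrm dt}\|L^\natural+tX\|_p^p\Big|_{t=1}=\mathcal E(X):=\operatorname{tr}(E^\top K^pZ).\tag{2.1}$$

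*Proof.* We have $\operatorname{tr}E^\top QE\le\beta<1$, so $Z$ is defined. Admissibility follows from $E^\top Z=I$ and $Z^\top Z=(I-E^\top QE)^{-1}$. From $L^\natural Z=0$ and $X=AE^\top$ we get $MZ=A$ and $X=MZE^\top$. Next, $K^2\succeq M^\top P^\perp M=EBE^\top$. Finally, $L^\natural+tX=M(I+(t-1)ZE^\top)$, so Lemma 2.2(i) gives (2.1). □

**Definition 2.4.** (i) A pair $(\alpha,\beta)\in(0,1)^2$ is *$p$-benign* if there is $\kappa>0$ such that

$$\mathcal E(X)\ge\kappa\|X\|_F^p$$

for all $m,n,L^\natural$, all nonempty $(\alpha,\beta)$-sparse $\Omega$ and all $X\in\mathbb R^\Omega$.

(ii) A pair $(\alpha,\beta)$ is *$p$-spurious* if there are an all-ones matrix $L^\natural$ and an $(\alpha,\beta)$-sparse $\Omega$ such that $X\mapsto\|L^\natural+X\|_p^p$ has a nonzero strict local minimizer on $\mathbb R^\Omega$.

By (2.1), no pair has both properties.

Finally we recall APGP, with exact proximal steps as in the convergence analysis of [1]. For $\gamma_1,\gamma_2\in(0,1/\varrho)$, it sets

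$$\begin{aligned}L^{k+1}&\in\arg\min_L\ \mathcal F(L)+\tfrac1{2\gamma_1}\|L-L^k-\gamma_1\varrho(D-L^k-S^k)\|_F^2,\\ S^{k+1}&\in\arg\min_S\ \mathcal H(S)+\tfrac1{2\gamma_2}\|S-S^k-\gamma_2\varrho(D-L^{k+1}-S^k)\|_F^2.\end{aligned}\tag{2.2}$$

Since $\mathcal M$ is nonnegative and coercive, the following result applies.

**Lemma 2.5** ([1, Lemma 3.2 and Theorem 3.3])**.** *The iterates $w^k=(L^k,S^k)$ are bounded and satisfy*

$$\mathcal M(w^k)-\mathcal M(w^{k+1})\ge\tfrac12\big(\min\{\gamma_1^{-1},\gamma_2^{-1}\}-\varrho\big)\|w^{k+1}-w^k\|_F^2 .$$

*Moreover, $w^{k+1}-w^k\to0$, and every accumulation point is critical for (1.1).*

## 3. Benign regions and recovery analysis

We first prove trace inequalities that use only group sparsity. We then bring in the sparsity within columns, and combine the two.

### 3.1. Trace inequalities for admissible pairs

For $u>0$ let $\varphi_u(\sigma)=\sigma u/\sqrt{\sigma^2+u^2}$. A change of variable gives

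$$\int_0^\infty\varphi_u(\sigma)u^{p-2}\,\mathrm du=I_p\sigma^p,\qquad I_p:=\int_0^\infty\frac{u^{p-1}\,\mathrm du}{\sqrt{1+u^2}}\ge\int_0^\infty\frac{u^{p-1}\,\mathrm du}{1+u}=\frac{\pi}{\sin\pi p}.\tag{3.1}$$

It therefore suffices to work at each scale $u$. The first bound below is useful for small $u$, and the second for large $u$. The second adapts the block-diagonal estimate that is standard for the nuclear norm; see, e.g., [19].

**Lemma 3.1.** *Let $(E,Z)$ be $\beta$-admissible. Let $K,\Sigma\succeq0$ satisfy $K^2\succeq E\Sigma^2E^\top$. Put $x=\|KZ\|_F$, $\Phi=\varphi_u(K)$ and $\Theta=\varphi_u(\Sigma)$. Then*

$$\operatorname{tr}(E^\top\Phi Z)\ge\operatorname{tr}\Theta-d\,u,\tag{3.2}$$

$$\operatorname{tr}(E^\top\Phi Z)\ge\operatorname{tr}\Theta-(1-\omega^{-1})\|\Theta\|_F-\sqrt\beta\,\big(x^2-\|\Theta\|_F^2\big)^{1/2}.\tag{3.3}$$

*Proof.* Operator monotonicity gives $\Phi^2\succeq E\Theta^2E^\top$, and then $\Phi\succeq E\Theta E^\top$. Also $\Phi\preceq uI$ and $\Phi^2\preceq K^2$.

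After an orthogonal change of basis in $\mathbb R^q$, we may assume $Z^\top Z=\operatorname{Diag}(\omega_l^2)$. Here $\omega_l=(1-\beta_l)^{-1/2}$ with $\beta_l\ge0$ and $\sum_l\beta_l\le\beta$. The functions $(1-t)^{-1/2}-1$ and $1-(1-t)^{1/2}$ are increasing, convex and zero at $0$, hence superadditive. Therefore

$$\sum_l(\omega_l-1)\le2d,\qquad\sum_l(1-\omega_l^{-1})\le1-\omega^{-1}.\tag{3.4}$$

Let $v_l,z_l$ be the columns of $E,Z$, and put $f_l^\pm=v_l\pm z_l/\omega_l$. By polarization,

$$v_l^\top\Phi z_l=\frac{\omega_l}4\Big[(f_l^+)^\top\Phi f_l^+-(f_l^-)^\top\Phi f_l^-\Big].$$

The vector $E^\top f_l^+$ is $1+\omega_l^{-1}$ times the $l$th coordinate vector, and $\|f_l^-\|^2=2-2/\omega_l$. Hence

$$v_l^\top\Phi z_l\ge\frac{(\omega_l+1)^2}{4\omega_l}\Theta_{ll}-\frac{\omega_l-1}2u\ge\Theta_{ll}-\frac{\omega_l-1}2u .$$

Summing and using (3.4) proves (3.2).

For (3.3), put

$$Y=(\Phi^2-E\Theta^2E^\top)^{1/2},\qquad T=\begin{pmatrix}Y\\ \Theta E^\top\end{pmatrix},\qquad\Delta=(Z^\top Z)^{-1/2},\qquad\Pi=Z\Delta^2Z^\top .$$

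Thus $\Pi$ is the orthogonal projection onto the range of $Z$. Since $T^\top T=\Phi^2$ and $E^\top(I-ZE^\top)=0$,

$$\operatorname{tr}(E^\top\Phi Z)=\operatorname{tr}\Phi-\operatorname{tr}\big(\Phi(I-ZE^\top)\big)\ge\|T\|_*-\|Y(I-ZE^\top)\|_* .$$

Splitting $\mathbb R^n$ by $I-\Pi$ and $\Pi$ gives

$$\|T\|_*\ge\|Y(I-\Pi)\|_*+\|\Theta E^\top\Pi\|_*=\|Y(I-\Pi)\|_*+\|\Theta\Delta\|_* .$$

Because $(I-ZE^\top)\Pi=0$, we have $Y(I-ZE^\top)=Y(I-\Pi)-YZE^\top(I-\Pi)$. Also $\|E^\top(I-\Pi)\|_F^2=\operatorname{tr}(I-\Delta^2)\le\beta$. Consequently

$$\operatorname{tr}(E^\top\Phi Z)\ge\|\Theta\Delta\|_*-\sqrt\beta\,\|YZ\|_F .$$

Here $\|YZ\|_F^2=\|\Phi Z\|_F^2-\|\Theta\|_F^2\le x^2-\|\Theta\|_F^2$. Finally,

$$\|\Theta\Delta\|_*\ge\operatorname{tr}(\Theta\Delta)\ge\operatorname{tr}\Theta-\|\Theta\|_F\operatorname{tr}(I-\Delta),$$

and (3.4) completes the proof. □

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1,*

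$$\operatorname{tr}(E^\top K^pZ)\ge\operatorname{tr}\Sigma^p-c_p\,d^{1-p}(\nu x)^p,\qquad c_p:=\frac{\sin\pi p}{\pi p(1-p)}.$$

*Moreover, $c_p\le4/\pi$, and $c_p\to1$ as $p\to0$.*

*Proof.* Since $(1-\omega^{-1})^2+\beta=\nu^2$, the Cauchy–Schwarz inequality bounds the two subtracted terms in (3.3) by $\nu x$ in total. Together with (3.2), this gives

$$\operatorname{tr}(E^\top\varphi_u(K)Z)\ge\operatorname{tr}\varphi_u(\Sigma)-\min\{d\,u,\nu x\}.$$

Integrate against $u^{p-2}$, and use (3.1) and

$$\int_0^\infty\min\{d\,u,\nu x\}\,u^{p-2}\,\mathrm du=\frac{d^{1-p}(\nu x)^p}{p(1-p)}.$$

The bound on $c_p$ is the elementary inequality $\sin\pi p\le4p(1-p)$. □

### 3.2. Estimates from sparsity within columns

In this subsection and the next, we use the notation of Lemma 2.3, with $X\neq0$ and $\alpha<1$. Let $b_1,\dots,b_g$ be orthonormal eigenvectors of $B$, with eigenvalues $\xi_1^2\ge\dots\ge\xi_g^2$ and $\xi_l\ge0$. Put

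$$\eta_l=\|PAb_l\|,\qquad t_j^2=\sum_{l\ge j}\xi_l^2,\qquad s_j^2=\sum_{l\ge j}(\xi_l^2+\eta_l^2),\qquad\mathcal E_l=(Eb_l)^\top K^pZb_l .$$

Then $\mathcal E(X)=\sum_l\mathcal E_l$, $s_1=\|X\|_F$, and $\|KZb_l\|^2=\xi_l^2+\eta_l^2$.

A combination of sparse columns can lie in the column space of $L^\natural$, but this takes at least $1/\alpha$ of them. The next lemma is a quantitative form of that fact. The use of sums of principal minors to compare spectral tails comes from volume sampling [20].

**Lemma 3.3.** *We have*

$$\sum_l\xi_l^p\ge t_1^p\ge(1-\alpha)^{p/2}\|X\|_F^p .\tag{3.5}$$

*Further, let $N\ge1$ be an integer with $N\alpha<1$, and put $\theta=N\sqrt{\alpha/(1-N\alpha)}$. Then there is $h\in\{0,\dots,g\}$ such that*

$$\xi_l>0\ \text{ and }\ \eta_l\le\theta\sqrt N\,\xi_l\quad(l\le h),\qquad s_{h+1}^p\le(1+\theta^2)^{p/2}N^{p/2-1}\sum_l\xi_l^p .\tag{3.6}$$

*Proof.* Let $e_j(\cdot)$ be the sum of the principal minors of order $j$, with $e_0=1$. It is invariant under orthogonal similarity. Fix $j\le g$ with $j\alpha<1$.

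Take $j$ linearly independent columns $A_I$ of $A$, and an isometry $O$ with the same range. The nonzero rows of $O$ lie in a union of $j$ of the column supports, so $\operatorname{tr}(O^\top PO)\le j\alpha$. Hence

$$\det(A_I^\top P^\perp A_I)=\det(I-O^\top PO)\det(A_I^\top A_I)\ge(1-j\alpha)\det(A_I^\top A_I).$$

For dependent columns both sides vanish. Summing over all choices of columns gives

$$e_j(B)\ge(1-j\alpha)\,e_j(A^\top A).\tag{3.7}$$

The case $j=1$ proves (3.5).

In the basis $(b_l)$, the matrix $A^\top A$ is $\operatorname{Diag}(\xi_l^2)$ plus a positive semidefinite matrix with diagonal $(\eta_l^2)$. Expand each principal minor of this sum in the principal minors of the second matrix. Discarding those of order at least two, which are nonnegative, gives

$$e_j(A^\top A)\ge e_j(B)+\sum_l\eta_l^2\pi_l,$$

where $\pi_l$ is the elementary symmetric polynomial of degree $j-1$ in $(\xi_i^2)_{i\ne l}$.

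The sequence $\pi_l$ is nondecreasing. Every set of $j-1$ indices misses one of $1,\dots,j$, so $\pi_1+\dots+\pi_j\ge e_{j-1}(B)$. Thus $\pi_l\ge e_{j-1}(B)/j$ for $l\ge j$. Every set of $j$ indices contains an index at least $j$, so $e_j(B)\le t_j^2e_{j-1}(B)$. Combining these facts with (3.7), we obtain for $j\le\min\{N,g\}$

$$\sum_{l\ge j}\eta_l^2\le\frac{j^2\alpha}{1-j\alpha}\,t_j^2\le\theta^2t_j^2,\qquad\text{provided }j=1\text{ or }\xi_{j-1}>0.\tag{3.8}$$

Let $h\le\min\{N,g\}$ be the largest nonnegative integer such that $\xi_l^2>t_l^2/N$ for all $l\le h$. The first part of (3.6) follows from (3.8) with $j=l$. If $h=g$, then $s_{h+1}=0$ and we are done.

Otherwise put $j=\min\{h+1,N\}$. By (3.8), $s_{h+1}^2\le s_j^2\le(1+\theta^2)t_j^2$. It remains to show that $\sum_l\xi_l^p\ge N^{1-p/2}t_j^p$, and we may assume $t_j>0$.

If $h=N$, then $\sum_l\xi_l^p\ge N\xi_N^p\ge N^{1-p/2}t_N^p$. If $h<N$, then $\xi_l^2\le t_j^2/N$ for all $l\ge j$, so

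$$\sum_{l\ge j}\xi_l^p\ge t_j^2\,(t_j^2/N)^{p/2-1}=N^{1-p/2}t_j^p .\qquad\square$$

The directions $l\le h$ can be handled one at a time.

**Lemma 3.4.** *If $\xi_l>0$ and $\eta_l\le\tau\xi_l$, then*

$$\mathcal E_l\ge\xi_l^p\max\Big\{1-p(\omega+1+\tau),\ \frac1{(1+\tau^2)\omega}-\tau\Big\}.$$

*Proof.* Scaling $L^\natural$ and $X$ together, we may assume $\xi_l=1$. Put $v=Eb_l$ and $z=Zb_l$. Then $\|v\|=v^\top z=1$, $\|z\|\le\omega$ and $\|Kz\|^2\le1+\tau^2$. Since $K^2\succeq vv^\top$, the vector $v$ lies in the range of $K$ and $\|K^{-1}v\|\le1$. Negative powers of $K$ are taken on its range.

For $\sigma>0$ we have $|\sigma^p-1|\le p(\sigma+\sigma^{-1})$. Expanding in an eigenbasis of $K$ gives

$$|v^\top K^pz-1|\le p\big(\|v\|\|Kz\|+\|K^{-1}v\|\|z\|\big)\le p(1+\tau+\omega).$$

This is the first bound.

For the second, note that $K^2z=M^\top Ab_l=v+M^\top PAb_l$. Hence

$$v^\top K^pz=v^\top K^{p-2}v+(K^{p-1}v)^\top K^{-1}M^\top PAb_l .$$

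The last term is at least $-\tau$, because $\|K^{-1}M^\top\|_2\le1$ and $\|K^{p-1}v\|\le\|K^{-1}v\|^{1-p}\le1$. For the first term, the Cauchy–Schwarz and Hölder inequalities give

$$1\le(v^\top K^{p-2}v)(z^\top K^{2-p}z),\qquad z^\top K^{2-p}z\le\|Kz\|^{2-p}\|z\|^p\le(1+\tau^2)\omega .\qquad\square$$

The remaining directions are treated together. Apply Lemma 3.2 to $(EO,ZO)$ with $O=(b_{h+1},\dots,b_g)$ and $\Sigma=\operatorname{Diag}(\xi_{h+1},\dots,\xi_g)$. Here $x=s_{h+1}$, so (3.6) gives

$$\sum_{l>h}\mathcal E_l\ge\sum_{l>h}\xi_l^p-c_p\,d^{1-p}\nu^p(1+\theta^2)^{p/2}N^{p/2-1}\sum_{l=1}^g\xi_l^p .\tag{3.9}$$

This also holds trivially when $h=g$.

### 3.3. Benign regions

**Theorem 3.5.** (i) *Let $\alpha,\beta>0$ satisfy $\alpha+\beta\le1$ and $\beta\le3/4$. For every $p\in(0,1)$, the pair $(\alpha,\beta)$ is $p$-benign. So is every pair in a neighbourhood of it that depends on $p$.*

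(ii) *The pair $(3/4,3/4)$ is $p$-benign for $0<p\le0.3$.*

*Proof.* Take $\Sigma=B^{1/2}$ and scale so that $\|\Sigma\|_F=t_1=1$. By (3.5), $x^2=\|X\|_F^2\le(1-\alpha)^{-1}$. It suffices to bound $\mathcal E(X)$ below by a positive constant depending only on $\alpha,\beta,p$.

(i) Put $y=u/\sqrt{1+u^2}$. Since every $\xi_l\le1$, we have $\operatorname{tr}\Theta\ge\|\Theta\|_F\ge y$. Use (3.2) for $u\le\sqrt3$ and (3.3) for $u>\sqrt3$. For any $(\alpha,\beta)\in(0,1)^2$, (3.1) gives $I_p\,\mathcal E(X)\ge\Psi_p(\alpha,\beta)$, where

$$\Psi_p(\alpha,\beta)=\int_0^{\sqrt3}(y-d\,u)u^{p-2}\,\mathrm du+\int_{\sqrt3}^\infty\Big[\frac y\omega-\Big(\frac\beta{1-\alpha}-\beta y^2\Big)^{1/2}\Big]u^{p-2}\,\mathrm du .$$

By dominated convergence, $\Psi_p$ is continuous. So it is enough to prove $\Psi_p>0$ under the hypotheses of (i).

These give $\omega\le2$, $d\le1/2$ and $\beta/(1-\alpha)\le1$. On $(0,\sqrt3]$ we have $y-d\,u\ge y-u/2\ge0$. The square bracket is at least

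$$\frac y\omega-\sqrt{1-\beta y^2}=-\frac{1-y^2}{y/\omega+\sqrt{1-\beta y^2}}\ge-\frac{\omega(1-y^2)}{2y}\ge-\frac1{u^2}.$$

Since $u^{p-1}$ is decreasing,

$$3^{(1-p)/2}\,\Psi_p\ge\int_0^{\sqrt3}\Big(\frac1{\sqrt{1+u^2}}-\frac12\Big)\mathrm du-\int_{\sqrt3}^\infty\frac{\mathrm du}{u^3}=\ln(2+\sqrt3)-\frac{\sqrt3}2-\frac16>0.28 .$$

(ii) Here $d=1/2$, $\nu=1$ and $x\le2$. Lemma 3.2 gives

$$\mathcal E(X)\ge1-\tfrac4\pi2^{2p-1}\ge1-\tfrac4\pi2^{-0.4}>0.03 .\qquad\square$$

**Theorem 3.6.** *Let $\alpha\in(0,1)$ and $0<\beta<1-(2\lceil1/\alpha\rceil-1)^{-2}$. There is $p_0=p_0(\alpha,\beta)>0$ such that $(\alpha,\beta)$ is $p$-benign for all $p\in(0,p_0)$.*

*Proof.* Put $N=\lceil1/\alpha\rceil-1$. Then $N\ge1$ and $N\alpha<1$. The hypothesis on $\beta$ says that $\omega<2N+1$, that is, $d<N$. Combining Lemma 3.3, the first bound of Lemma 3.4 and (3.9), we get

$$\mathcal E(X)\ge\Big[1-p\big(\omega+1+\theta\sqrt N\big)-c_p\,d^{1-p}\nu^p(1+\theta^2)^{p/2}N^{p/2-1}\Big]\sum_l\xi_l^p .$$

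The bracket depends only on $\alpha,\beta,p$, and it tends to $1-d/N>0$ as $p\to0$. Now apply (3.5). □

**Theorem 3.7.** *For every $\beta\in(0,1)$ there is $\alpha_0>0$ such that $(\alpha,\beta)$ is $p$-benign for all $\alpha\in(0,\alpha_0]$ and all $p\in(0,1)$.*

*Proof.* Take $N=\lceil1024\,\omega^4\rceil$ and $\alpha_0=1/(8\omega^2N^3)$. For $\alpha\le\alpha_0$ we have $N\alpha\le1/2$ and $\theta\sqrt N\le1/(2\omega)$. The second bound of Lemma 3.4 gives $\mathcal E_l\ge\xi_l^p/(4\omega)$ for $l\le h$.

In (3.9) we have

$$c_pd^{1-p}\nu^p\le\tfrac4\pi\max\{d,\nu\}\le2\omega,\qquad(1+\theta^2)^{p/2}\le2,\qquad N^{p/2-1}\le\frac1{32\omega^2}.$$

Hence $\mathcal E(X)\ge\big(\frac1{4\omega}-\frac1{8\omega}\big)\sum_l\xi_l^p$, and (3.5) finishes the proof. □

### 3.4. Critical points and limit points of APGP

For the exact-fit model, a benign pair gives exact recovery.

**Theorem 3.8.** *Let $(\alpha,\beta)$ be $p$-benign and $D=L^\natural+S^\natural$. Let $(L,S)$ be a critical point or a local minimizer of (1.2). If $\operatorname{supp}S$ is $(\alpha,\beta)$-sparse and contains $\operatorname{supp}S^\natural$, then $(L,S)=(L^\natural,S^\natural)$.*

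*Proof.* The matrix $X=L-L^\natural=S^\natural-S$ is supported in $\Omega=\operatorname{supp}S$. We may assume $\Omega\ne\emptyset$. If $G\in\partial\mathcal F(L)\cap\partial\mathcal H(S)$, then Lemmas 2.2 and 2.3 give

$$0=\langle G,X\rangle=\operatorname{tr}(G^\top LZE^\top)=\lambda_1p\,\mathcal E(X).$$

If $(L,S)$ is a local minimizer, consider the feasible line $(L^\natural+tX,\,S^\natural-tX)$. Along it $\mathcal H$ is constant near $t=1$, so (2.1) gives $\mathcal E(X)=0$. In both cases $X=0$. □

For finite $\varrho$ the penalty introduces a bias. The next theorem also allows small noise and small unflagged corruptions. We have not optimized the dependence on $g$.

**Theorem 3.9.** *Let $(\alpha,\beta)$ be $p$-benign with constant $\kappa$. Let $(L^*,S^*)$ be an accumulation point of (2.2), from any initial point, and put*

$$a=\gamma_1\varrho,\qquad\varepsilon=a^{-1}(2a\lambda_1/\varrho)^{1/(2-p)} .$$

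*Suppose that $\Omega=\operatorname{supp}S^*$ is $(\alpha,\beta)$-sparse for $L^\natural$ and meets $g$ columns. Let $W$ equal $D-L^\natural$ off $\Omega$ and zero on $\Omega$. If $\|W\|_2\le\varepsilon$, then*

$$\|L^*-L^\natural\|_2\le\Big[2+\Big(\frac{4g\omega}{\kappa\,p(1-p)\,a^{1-p}}\Big)^{1/p}\Big]\varepsilon .$$

*In particular, the condition on $W$ holds if $D=L^\natural+S^\natural$ and $\operatorname{supp}S^\natural\subseteq\Omega$.*

*Proof.* Put $R=D-L^*-S^*$ and $\mu=\lambda_1/\varrho=a^{1-p}\varepsilon^{2-p}/2$. By Lemmas 2.5 and 2.2, $R$ vanishes on $\Omega$ and $R^\top L^*=\mu p|L^*|^p$.

Passing to the limit in (2.2) shows that $L^*$ minimizes

$$a\mu\|L\|_p^p+\tfrac12\|L-L^*-aR\|_F^2 .$$

Compare $L^*$ with $L^*$ plus the leading rank-one term of the singular value decomposition of $aR$. Subadditivity gives $\frac12\|aR\|_2^2\le a\mu\|aR\|_2^p$, that is, $\|R\|_2\le\varepsilon$.

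Let $X$ equal $L^*-L^\natural$ on $\Omega$ and zero elsewhere. Then $M=L^\natural+X=L^*+R-W$, so $\|M-L^*\|_2\le2\varepsilon$. If $\Omega=\emptyset$, this proves the claim. Otherwise,

$$0=\langle R,X\rangle=\mu p\operatorname{tr}(|L^*|^pZE^\top)+\operatorname{tr}\big(R^\top(M-L^*)ZE^\top\big).$$

Since $\|ZE^\top\|_*\le g\omega$, it follows that

$$\operatorname{tr}(|L^*|^pZE^\top)\le\frac{2\varepsilon^2g\omega}{\mu p}=\frac{4g\omega\,\varepsilon^p}{p\,a^{1-p}}.\tag{3.10}$$

To replace $L^*$ by $M$, we use the operator Hölder bound

$$\big\||Y|^p-|Y'|^p\big\|_2\le\frac{\|Y-Y'\|_2^p}{1-p}.\tag{3.11}$$

Bounds of this kind are known in much greater generality [21], and this one has a short proof. Put $H_u(Y)=Y^\top Y(Y^\top Y+u^2I)^{-1}$. Use the resolvent identity together with

$$Y^\top Y-Y'^\top Y'=Y^\top(Y-Y')+(Y-Y')^\top Y',\qquad\|Y(Y^\top Y+u^2I)^{-1}\|_2\le\frac1{2u}.$$

Since also $0\preceq H_u\preceq I$, we get $\|H_u(Y)-H_u(Y')\|_2\le\min\{1,\|Y-Y'\|_2/u\}$. Now (3.11) follows from

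$$|Y|^p=\tfrac2\pi\sin\tfrac{\pi p}2\int_0^\infty H_u(Y)u^{p-1}\,\mathrm du,\qquad\tfrac2\pi\sin\tfrac{\pi p}2\le p .$$

By (3.10) and (3.11),

$$\kappa\|X\|_F^p\le\mathcal E(X)\le g\omega\,\varepsilon^p\Big(\frac4{p\,a^{1-p}}+\frac{2^p}{1-p}\Big)\le\frac{4g\omega\,\varepsilon^p}{p(1-p)a^{1-p}} .$$

The claim follows from $\|L^*-L^\natural\|_2\le2\varepsilon+\|X\|_F$. □

## 4. Examples with spurious local minimizers

This section shows that the three thresholds of Section 3 cannot be improved. In every example $L^\natural$ is an all-ones matrix, so it has rank one and is perfectly incoherent. Then $\alpha$ bounds the fraction of flagged entries in a column, and $\beta$ bounds the fraction of flagged columns.

### 4.1. The three constructions

We first reduce block patterns to small weighted matrices.

**Lemma 4.1.** *Partition the rows and columns of $\mathbf 1\mathbf 1^\top$ into groups of sizes $m_i$ and $n_j$, and put $\hat L=(\sqrt{m_in_j})_{ij}$. Let $\Omega$ be the union of the blocks indexed by a set $\hat\Omega$. If $\|\hat L+\cdot\|_p^p$ has a nonzero strict local minimizer on $\mathbb R^{\hat\Omega}$, then $\|\mathbf 1\mathbf 1^\top+\cdot\|_p^p$ has one on $\mathbb R^\Omega$.*

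*Proof.* Let $O_1,O_2$ be the isometries whose columns are the normalized indicators of the groups. Then $\mathbf 1\mathbf 1^\top=O_1\hat LO_2^\top$. For $X\in\mathbb R^\Omega$ and $M=\mathbf 1\mathbf 1^\top+X$, we have $O_1^\top XO_2\in\mathbb R^{\hat\Omega}$ and $\sigma_i(M)\ge\sigma_i(O_1^\top MO_2)$ for all $i$. Hence

$$\|M\|_p^p\ge\|\hat L+O_1^\top XO_2\|_p^p .$$

Equality holds exactly when the Frobenius norms agree, that is, when $X=O_1O_1^\top XO_2O_2^\top$. So if $\hat X$ is a strict local minimizer, then so is $O_1\hat XO_2^\top$. □

**Theorem 4.2.** *Let $\alpha,\beta\in(0,1)$.*

(i) *The pair $(\alpha,1)$ is $p$-spurious for every $p\in(0,1)$.*

(ii) *If $\alpha+\beta>1$, then $(\alpha,\beta)$ is $p$-spurious for all $p<1$ sufficiently close to $1$.*

(iii) *If $\beta>1-(2\lceil1/\alpha\rceil-1)^{-2}$, then $(\alpha,\beta)$ is $p$-spurious for all sufficiently small $p>0$.*

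*Proof.* (i) Take an integer $\ell\ge\max\{3,1/\alpha\}$. Let $L^\natural=\mathbf 1\mathbf 1^\top\in\mathbb R^{\ell\times\ell}$, and let $\Omega$ be the diagonal. We show that $X=-\ell I$ is a strict local minimizer. Put

$$H(z)=I-\mathbf 1\mathbf 1^\top/\ell+\operatorname{Diag}(z).$$

Since $L^\natural-\ell I-\ell\operatorname{Diag}(z)=-\ell H(z)$, we must show that $\|H(z)\|_p^p>\|H(0)\|_p^p=\ell-1$ for small $z\ne0$.

Suppose first that $H(z)$ is singular. With $y_i=1/(1+z_i)$, the principal minor of $H(z)$ on an index set $T$ is

$$\Big(1-\frac1\ell\sum_{i\in T}y_i\Big)\prod_{i\in T}y_i^{-1}.$$

Singularity therefore means $\sum_iy_i=\ell$. The other $\ell-1$ eigenvalues are near $1$. Their product is the sum of the principal minors of order $\ell-1$, namely

$$\Big(\frac1\ell\sum_iy_i^2\Big)\prod_iy_i^{-1}.$$

The $y_i$ have mean $1$ and are not all equal, so both factors exceed $1$. The arithmetic–geometric mean inequality gives $\|H(z)\|_p^p>\ell-1$.

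Now suppose that the eigenvalue $t$ of $H(z)$ near zero is nonzero. The matrix $H(z-t\mathbf 1)=H(z)-tI$ is singular, and the other eigenvalues stay near $1$. Hence, for a constant $C$ and all small $z$,

$$\|H(z)\|_p^p\ge\|H(z-t\mathbf 1)\|_p^p+|t|^p-C|t|>\ell-1 .$$

(ii) Decreasing $\alpha$ and $\beta$ slightly, we may assume that they are rational. Split the rows in the ratio $\alpha:1-\alpha$ and the columns in the ratio $\beta:1-\beta$. Take $\hat\Omega=\{(1,1)\}$. Up to a positive factor,

$$\hat L=\begin{pmatrix}\sqrt\alpha\\ \sqrt{1-\alpha}\end{pmatrix}\begin{pmatrix}\sqrt\beta&\sqrt{1-\beta}\end{pmatrix}.$$

Put $M_t=\hat L-\operatorname{Diag}(t,0)$ and $\delta=\sqrt{\alpha\beta}-\sqrt{(1-\alpha)(1-\beta)}>0$. For $t\ge0$,

$$\|M_t\|_*^2=\|M_t\|_F^2+2|\det M_t|=1-2\delta t+t^2 .\tag{4.1}$$

Thus $\|M_\delta\|_p^p<1=\|M_0\|_p^p$ for $p$ close to $1$. The coercive function $t\mapsto\|M_t\|_p^p$ therefore attains its minimum over $[0,\infty)$ at some $t^*>0$. Since $M_t$ is invertible for $t>0$, this function is real analytic and nonconstant on $(0,\infty)$. Hence $t^*$ is a strict local minimizer, and Lemma 4.1 applies.

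(iii) Let $\ell=\lceil1/\alpha\rceil\ge2$. The quantity $\ell/(\ell+\epsilon^2)$ equals $1-(2\ell-1)^{-2}$ when $\epsilon^2=1/(4(\ell-1))$. We can therefore choose a rational number $\epsilon^2=n_0/n_1>0$ with

$$\epsilon^2<\frac1{4(\ell-1)},\qquad\frac\ell{\ell+\epsilon^2}\le\beta .$$

Take $\ell$ rows, $n_0$ unflagged columns, and $\ell$ further groups of $n_1$ columns. In the $i$th group, flag row $i$. This support is $(\alpha,\beta)$-sparse. By Lemma 4.1 and scaling, it suffices to study

$$M(x)=\big(\epsilon\mathbf 1,\ \mathbf 1\mathbf 1^\top-\operatorname{Diag}(x)\big)\in\mathbb R^{\ell\times(\ell+1)} .$$

For $x>0$ and $y_i=1/x_i$, the Cauchy–Binet formula gives

$$V(x):=\ln\det\big(M(x)M(x)^\top\big)=-2\sum_i\ln y_i+\ln q(y),\qquad q(y)=\Big(1-\sum_iy_i\Big)^2+\epsilon^2\|y\|^2 .$$

On the line $x=t\mathbf 1$, writing $\zeta=\ell-t$, we have

$$V=2(\ell-1)\ln t+\ln(\zeta^2+\ell\epsilon^2),\qquad\frac{\mathrm dV}{\mathrm dt}=\frac{2\ell\,\big(\zeta^2-\zeta+(\ell-1)\epsilon^2\big)}{t(\zeta^2+\ell\epsilon^2)} .$$

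The quadratic in the numerator has two simple roots in $(0,1)$. The smaller one gives a point $t^*$ at which the first derivative along the line is zero and the second is positive.

By permutation symmetry, $x^*=t^*\mathbf 1$ is a critical point of $V$, and the Hessian there preserves $\mathbb R\mathbf 1$ and $\mathbf 1^\perp$. In the variables $y$, its restriction to $\mathbf 1^\perp$ is $2(t^*)^2+2\epsilon^2/q>0$ times the identity. So the Hessian is positive definite.

Finally, $\frac2p(\|M(x)\|_p^p-\ell)$ extends to a real analytic function of $(p,x)$ near $(0,x^*)$, equal to $V(x)$ at $p=0$. By the implicit function theorem, it has a nondegenerate local minimizer near $x^*$ for all small $p>0$. □

**Remark.** Formula (2.1) also holds for $p=1$. Letting $u\to\infty$ in (3.3) and using (3.5) bounds that derivative below by

$$\big(\sqrt{(1-\alpha)(1-\beta)}-\sqrt{\alpha\beta}\,\big)\|X\|_F .$$

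So nuclear norm minimization over $L^\natural+\mathbb R^\Omega$ always returns $L^\natural$ when $\alpha+\beta<1$. By (4.1), it can fail whenever $\alpha+\beta>1$. Theorem 3.5(i) therefore provides, for every $p<1$, instances on which the convex relaxation is wrong while $L^\natural$ is the only Schatten-$p$ critical point on the given support.

### 4.2. Behaviour of APGP on the examples

**Theorem 4.3.** *Let $\bar X\neq0$ be a strict local minimizer of $\|L^\natural+\cdot\|_p^p$ on $\mathbb R^\Omega$. Choose $S^\natural$ so that both $S^\natural$ and $S^\natural-\bar X$ have support $\Omega$. Put $D=L^\natural+S^\natural$ and $\bar w=(L^\natural+\bar X,\,S^\natural-\bar X)$. Fix $\lambda_1,\lambda_2,\lambda_3>0$ and $a_1,a_2\in(0,1)$.*

(i) *The point $\bar w$ is a strict local minimizer of (1.2).*

(ii) *Let $\rho>0$ be sufficiently small, and let $\varrho$ be sufficiently large depending on $\rho$. Then $\bar w$ has a neighbourhood in $\mathbb R^{m\times n}\times\mathbb R^\Omega$ from which every sequence (2.2) with $\gamma_i=a_i/\varrho$ satisfies*

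$$\|w^k-\bar w\|_F<\rho,\qquad\operatorname{supp}S^k=\Omega\qquad\text{for all }k.$$

*Proof.* (i) Write $\mathcal G(L,S)=\mathcal F(L)+\mathcal H(S)$. Take $\rho$ so small that, on the closed ball of radius $2\rho$ about $\bar w$, we have $\operatorname{supp}S\supseteq\Omega$ and $\mathcal F$ varies by less than $\lambda_2/2$. A point of this ball with $\operatorname{supp}S\ne\Omega$ then has $\mathcal G>\mathcal G(\bar w)+\lambda_2/2$. Feasible points with support $\Omega$ are covered by the hypothesis on $\bar X$. So for small $\rho$, the point $\bar w$ is the unique minimizer of (1.2) in the ball.

(ii) We claim that for some $\delta\in(0,\lambda_2/2)$ and all large $\varrho$,

$$\mathcal M\ge\mathcal G(\bar w)+\delta\quad\text{on the shell }\ \rho\le\|w-\bar w\|_F\le2\rho .$$

Otherwise, compactness and lower semicontinuity would give a point of the shell with $L+S=D$ and $\mathcal G\le\mathcal G(\bar w)$, contradicting (i).

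The conditions $\|w^0-\bar w\|_F<\rho$ and $\mathcal M(w^0)<\mathcal G(\bar w)+\delta$ define a neighbourhood of $\bar w$ in $\mathbb R^{m\times n}\times\mathbb R^\Omega$. For such $w^0$, Lemma 2.5 gives $\mathcal M(w^k)<\mathcal G(\bar w)+\delta$ and

$$\|w^{k+1}-w^k\|_F^2\le\frac{2(\mathcal G(\bar w)+\delta)}{\varrho\,\big(\min\{a_1^{-1},a_2^{-1}\}-1\big)} .$$

The right side is less than $\rho^2$ for large $\varrho$. The iterates can therefore neither enter the shell nor jump over it. Their support is $\Omega$ because $\delta<\lambda_2/2$. □

In the three examples of Theorem 4.2, the point $\bar w$ is also critical for (1.2). In (ii) and (iii), the small matrix has full rank, and its gradient $\hat G$ vanishes on $\hat\Omega$; take $G=\lambda_1O_1\hat GO_2^\top$. In (i), take $G=\lambda_1p\,\ell^{p-1}(\mathbf 1\mathbf 1^\top-I)$. In each case $G$ is the gradient of $\mathcal F$ along the fixed-rank manifold plus a normal vector, possibly zero. It is a regular subgradient, because leaving that manifold by a distance $t$ costs order $t^p$. It vanishes on $\Omega$, so it is also a regular subgradient of $\mathcal H$.

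## 5. Conclusion

We studied when a critical point of the low-rank and mix-sparse model that covers the corrupted entries must be the true decomposition. Entrywise sparsity alone does not ensure this, however small $\alpha$ is, while any $\beta<1$ does once $\alpha$ is small enough. For $\beta\le3/4$, the region that works for all $p$ is exactly $\alpha+\beta\le1$. As $p\to0$, the threshold is the staircase $\beta=1-(2\lceil1/\alpha\rceil-1)^{-2}$.

Three questions remain open. We have not determined the exact region for a fixed $p$, or the behaviour on the staircase itself. We do not know whether $\alpha+\beta\le1$ suffices for all $p$ when $\beta>3/4$. Finally, our recovery theorems assume a condition on the support of the limit point, and they do not assert that APGP finds such a support.
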